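\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\topt}{\tau^{\star}}

\title{Population Coverage in a New Environment\\ Costs $1/m+1/n$, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets that, with probability $1-\delta$, cover a $1-\alpha$ fraction of the whole population of a new environment, calibrated on $n$ observations from each of $m$ environments. The score that conformal prediction needs here is a population quantile, which is never observed. Replacing it by a confidence bound lengthens the sets by order $n^{-1/2}$ or more. We show that this loss is avoidable. We construct a quantile estimate whose error dominates a known Gumbel law under every distribution, up to a negligible probability, and nearly equals that law under smooth ones. Calibrating these estimates and subtracting an independent Gumbel variable gives finite-sample, distribution-free coverage. For smoothly heterogeneous environments with $\beta$-H\"older score densities, $0<\beta\le1$, the excess length is of order $1/m+n^{-(1+\beta)/2}$ up to logarithms, and we prove that this is the minimax rate. The added noise is necessary: every valid threshold that fluctuates much less than $n^{-1/2}$ pays the root-$n$ price, up to a logarithm.
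\end{abstract}

\section{Introduction}

Conformal prediction~\cite{Vovk} turns $m$ exchangeable scores into a prediction set that is valid under every distribution. It is also sharp: in the absence of ties, its coverage exceeds the nominal level by at most $1/(m+1)$.

When data come from several hospitals, sensors or sites, coverage on average is often too weak. A hospital that adopts a method wants it to cover most of its own patients. Duchi, Gupta, Jiang and Sur~\cite{Duchi} formalize this as $(\alpha,\delta)$-coverage, under which a $1-\alpha$ fraction of the examples from a new environment is covered with probability $1-\delta$. Their finite-sample theorems concern a test sample that is exchangeable with the calibration samples, and so of comparable size. The benchmark in their consistency theory is instead the smallest set in a nested family that covers a $1-\alpha$ fraction of the new \emph{population}. This is the relevant target when a set calibrated on a modest sample per site is to be used indefinitely.

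The population target leaves the usual scope of conformal prediction, because the score of an environment becomes a quantile that its sample determines only to within about $n^{-1/2}$. It is natural to expect that distribution-free validity forces us to inflate the sets by that amount. We show that it does not, and we determine the true cost.

\subsection{Problem Setting}

Let $P^1,\dots,P^{m+1}$ be exchangeable random distributions on $\mathcal X\times\mathcal Y$. Given them, we observe independent i.i.d.\ samples of size $n\ge2$ from $P^1,\dots,P^m$. Let $\{C_\tau\}_{\tau\in\R}$ be a nested, right-continuous family of prediction sets, fit on separate data and treated as fixed. The main example is $C_\tau(x)=[\widehat f(x)-\tau,\widehat f(x)+\tau]$. An observation has score $R=\inf\{\tau: Y\in C_\tau(X)\}$, which we assume finite. Its distribution function in environment $i$ is
\[
F_i(\tau)=P^i\big(Y\in C_\tau(X)\big).
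\]
A \emph{threshold} $\htau$ is a possibly randomized function of the $mn$ scores.

\begin{definition}
A threshold $\htau$ provides \emph{population $(\alpha,\delta)$-coverage}, for $\alpha,\delta\in(0,1)$, if
\begin{equation}\label{eq:coverage}
\P\big(F_{m+1}(\htau)\ge1-\alpha\big)\ge1-\delta .
\end{equation}
\end{definition}

Write $F^{-1}(u)=\inf\{t:F(t)\ge u\}$, which is $-\infty$ for $u\le0$ and $+\infty$ for $u>1$. Put $p=1-\alpha$ and $T(F)=F^{-1}(p)$. The event in~\eqref{eq:coverage} is $\{T(F_{m+1})\le\htau\}$.

To measure efficiency we take the $F_i$ to be i.i.d.\ from a law $\mu$, and let $W_\mu$ be the distribution function of $T(F_i)$. The best constant threshold is $\topt=W_\mu^{-1}(1-\delta)$, the benchmark of~\cite[Section~6]{Duchi}. We define the \emph{excess length}
\[
\ex(\htau,\mu)=\E_\mu[\max\{\htau,0\}]-\topt .
\]
For the intervals above, this is half the difference between the expected length and the oracle length.

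Sample quantiles do not give~\eqref{eq:coverage}, even in large samples.

\begin{example}
Let $\delta<1/2$ and $\delta<\pi<2\delta$. In a fraction $\pi$ of the environments, let the score be $1$ with probability $\alpha+1/n$ and $0$ otherwise. In the rest, let it be $0$. An environment of the first kind has empirical $(1-\alpha)$-quantile equal to $1$ with probability tending to $1/2$. Since $\pi/2<\delta$, the split method of~\cite{Duchi} returns $\htau=0$ with probability tending to one as $m,n\to\infty$. Its population failure probability tends to $\pi$, which may be arbitrarily close to $2\delta$.
\end{example}

The direct repair is to calibrate the upper confidence bounds $\widehat F_i^{-1}(p+\sqrt{\log n/n})$ at level $\delta-n^{-2}$, where $\widehat F_i$ is the empirical distribution function. This is valid by Hoeffding's inequality. In smooth models it raises the threshold by order $\sqrt{\log n/n}$.

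\subsection{Main Contributions}

\begin{enumerate}
\item We construct a quantile estimate whose error is stochastically at least a prescribed Gumbel variable, up to probability $n^{-2}$, under every distribution (Theorem~\ref{thm:pivot}). This yields distribution-free population coverage for all $m$ and $n$ (Theorem~\ref{thm:coverage}). It also gives population versions of the jackknife-minmax and resized methods of~\cite{Duchi}, coverage of test samples of any size, and risk control (Corollary~\ref{cor:extensions}).

\item For $\beta$-H\"older score densities, the excess length and the overcoverage of the method are both $O(1/m+n^{-(1+\beta)/2}\log^4n)$, with no condition relating $m$ to $n$ (Theorem~\ref{thm:upper}). For Lipschitz densities, about $m$ observations per environment therefore attain the conformal rate $1/m$. The confidence-bound method needs about $m^2$.

\item The rate for excess length is minimax up to logarithms, even among methods that need only be valid on the smooth class (Theorem~\ref{thm:lower}).

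\item In a Gaussian random effects model, no distribution-free method improves on $1/m+1/n$ by more than a logarithm. In the same model, every low-variance threshold and every training-conditional guarantee pays $(n\log(mn))^{-1/2}$ (Theorem~\ref{thm:noise}).
\end{enumerate}

These are results about rates. The constants in our algorithm are large, as Section~\ref{sec:discussion} explains.

\subsection{Related Work}

For a single environment, \eqref{eq:coverage} defines a tolerance limit in the sense of Wilks~\cite{Wilks}. For hierarchical data, Dunn et al.~\cite{Dunn} and Lee et al.~\cite{Lee} obtain marginal coverage, and the latter also control a second moment of the conditional miscoverage. Moment bounds imply~\eqref{eq:coverage} through Markov's inequality, with a loss that does not vanish. The closest earlier method is that of Park et al.~\cite{Park}, who compute a tolerance limit in each environment and a second one across environments. Their guarantee is training-conditional, that is, it holds with high probability over the calibration data. The confidence-bound method above is a marginal version of theirs. We know of no earlier distribution-free method for~\eqref{eq:coverage} with excess length $o(n^{-1/2})$ on a smooth class.

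Other work treats latent quantities under a known noise model. Kaul and Gordon~\cite{Kaul} predict true study effects under Gaussian noise. Zheng et al.~\cite{Zheng} construct conformal sets, including randomized ones, for latent variables. Basu et al.~\cite{Basu} give exact confidence intervals for quantiles of a binomial mixing distribution. Jochmans and Weidner~\cite{Jochmans} derive a bias of order $1/n$ for quantiles of noisy estimates, asymptotically and under smoothness assumptions. Subtracting a copy of a \emph{known} noise variable is a fiducial device, and we claim no novelty for it. Our problem is that the error law of a sample quantile is unknown and can be very irregular.

Estimators designed to have a known error law go back to Stein~\cite{Stein}. Huber~\cite{Huber} obtains one for a Bernoulli mean by thinning a Poisson process. We combine such thinning with the standard Poisson coin from the Bernoulli factory literature~\cite{Keane,Beskos,Dughmi}. The new ingredient is a coin whose bias bounds a quantile from above under every distribution, and does so tightly under smooth ones. Our lower bounds use oscillating perturbations, as in deconvolution~\cite{Carroll}.

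\section{Methods for population coverage}

Let $\Psi(x)=\exp(-e^{-x})$ be the standard Gumbel distribution function. Suppose that we could observe $S_i=T(F_i)+sG_i$, for a known $s>0$ and independent Gumbel variables $G_i$. A conformal quantile $Q$ of the $S_i$ would bound $T(F_{m+1})+sG_{m+1}$ with probability $1-\delta$. We can draw $G_{m+1}$ ourselves, so $Q-sG_{m+1}$ would satisfy~\eqref{eq:coverage}. The noise is added once and subtracted once, so in a smooth model its effect on the mean threshold is of order $s^2$. Our task is to produce such scores with $s\approx n^{-1/2}$.

\subsection{A quantile estimate with Gumbel error}

We work in one environment, with scores drawn i.i.d.\ from $F$. The tuning parameters are $s>0$ and $\beta\in(0,1]$, and they affect only efficiency. Set
\begin{equation}\label{eq:parameters}
L=\lceil3\log n\rceil,\quad N=\Big\lfloor\frac{n}{16L}\Big\rfloor,\quad r=\big\lfloor\sqrt{NL/2}\big\rfloor,\quad H=\sum_{l=1}^r\frac1l,\quad b=\frac{6H^2L}{r^\beta}.
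\end{equation}
Call $n$ \emph{admissible} if $r\ge1$ and $b\le1$; all large $n$ are admissible. If $n$ is not admissible, reset $N=n$. In either case put $\epsilon=\sqrt{L/(2N)}$. For large $n$ we have $\epsilon\asymp n^{-1/2}\log n$ and $r\asymp\sqrt n$.

A pilot sample first locates a short window $(a,a']$ that contains the quantile. Linear interpolation of $F$ across this window can be estimated without bias. The interpolation error is controlled by the Fourier coefficients of the scores in the window, and the squares of these coefficients can also be estimated without bias. Algorithm~\ref{alg:coin} adds the two estimates and uses the sum to toss a coin. It involves the map
\[
\chi(v)=\big(\sqrt{H/l}\;e^{2\pi\mathrm ilv}\big)_{l=1}^r\in\mathbb C^r,
\]
where $\mathbb C^r$ has the real inner product $\langle x,y\rangle=\mathrm{Re}\sum_lx_l\overline{y_l}$.

\begin{algorithm}[Quantile coin]\label{alg:coin}
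\emph{Input:} a window $(a,a']$ of width $0<w\le s/50$, a level $p$, and a supply of unused scores.
\begin{enumerate}
\item Read $N$ scores, and let $\widehat P$ be the fraction that are at most $a$.
\item Read further scores until $2r$ of them have fallen in $(a,a']$, and let $M$ be the number read in this step. Map those $2r$ scores by $R\mapsto(R-a)/w$ to $V_1,\dots,V_{2r}$.
\item With $\widehat d=r^{-1}\sum_{j\le r}\chi(V_j)$ and $\widehat d'=r^{-1}\sum_{j>r}\chi(V_j)$, set
\[
Z=(p-\widehat P)\frac{M}{2r}+5b+\frac{\langle\widehat d,\widehat d'\rangle}{b},
\]
and let $\bar Z$ be $Z$ clipped to $[-25,25]$.
\item \textbf{Return} heads with probability $\frac12+w\bar Z/s$.
\end{enumerate}
\end{algorithm}

The law of a coin depends only on its mean, so tossing it discards the unknown shape of the estimation error. Algorithm~\ref{alg:score} converts a few tosses into a Gumbel variable located at that mean.

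\begin{algorithm}[Gumbel score]\label{alg:score}
\emph{Input:} $n$ scores and a level $p\in(0,1)$.
\begin{enumerate}
\item Let $\widehat F$ be the empirical distribution function of the first $N$ scores, the \emph{pilot}. Set $a=\widehat F^{-1}(p-2\epsilon)$, $a'=\widehat F^{-1}(p+3\epsilon)$ and $w=a'-a$.
\item If $n$ is not admissible, or $w>s/50$, or $\widehat F(a)\ge p-\epsilon$, draw a standard Gumbel variable $G$ and \textbf{return} $S=a'+sG$.
\item Otherwise draw the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. At stage $j=1,2,\dots$, draw $\nu_j\sim\mathrm{Poisson}(1)$ and toss $\nu_j$ quantile coins, each with fresh scores. Stop at the first stage $j$ at which no coin shows tails or the scores run out, and \textbf{return} $S=a+s/2-s\log\Gamma_j$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:pivot}
For every distribution function $F$, every $n\ge2$ and all $p,s,\beta$ as above, the output of Algorithm~\ref{alg:score} satisfies
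\begin{equation}\label{eq:pivot}
\P(S\le t)\le\Psi\Big(\frac{t-F^{-1}(p)}{s}\Big)+\frac1{n^2}\qquad\text{for all }t\in\R .
\end{equation}
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:pivot}. Any high-confidence upper bound plus Gumbel noise also satisfies~\eqref{eq:pivot}. What distinguishes $S$ is that the inequality is nearly an equality when $F$ is smooth (Proposition~\ref{prop:tight}).

\subsection{A split conformal method}

\begin{algorithm}[Population split conformal]\label{alg:split}
\emph{Input:} $n$ scores from each of $m$ environments, and levels $\alpha,\delta$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:score} independently in each environment, with $p=1-\alpha$ and a common $s$, to obtain $S_1,\dots,S_m$.
\item Let $k=\lceil(1-\delta+n^{-2})(m+1)\rceil$. Let $S_{(k)}$ be the $k$th smallest of the $S_i$, or $+\infty$ if $k>m$.
\item Draw an independent standard Gumbel variable $G$, and \textbf{return} $\htau=S_{(k)}-sG$.
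\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:coverage}
For every exchangeable sequence of environments, all $m\ge1$ and $n\ge2$, and any tuning parameters, Algorithm~\ref{alg:split} provides population $(\alpha,\delta)$-coverage.
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:coverage}. All randomization happens once, during calibration. The deployed set $C_{\htau}$ is an ordinary member of the nested family.

\section{Extensions}

Theorem~\ref{thm:pivot} holds separately in each environment, so it combines with other uses of exchangeability. In parts (i) and (ii) below, each environment also has a side sample $\mathcal L_i$. We assume that the pairs $(P^i,\mathcal L_i)$, $i\le m+1$, are exchangeable, and that given these pairs the calibration samples are drawn as before.

\begin{corollary}\label{cor:extensions}
Compute $\htau$ by Algorithm~\ref{alg:split}, with the following changes.
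\begin{enumerate}
\item[(i)] \emph{Resizing.} Score environment $i$ with a nested family built from $\mathcal L_i$ by any fixed rule. Then the family built from $\mathcal L_{m+1}$ has population $(\alpha,\delta)$-coverage at $\htau$.
\item[(ii)] \emph{Jackknife-minmax.} Score environment $i$ with a family $\{\widehat C^{-i}_\tau\}$ that a symmetric algorithm fits to $\{\mathcal L_j: j\le m,\ j\ne i\}$. Then $\bigcup_{i\le m}\widehat C^{-i}_{\htau}$ has population $(\alpha,\delta)$-coverage. The sample $\mathcal L_{m+1}$ need not be observed.
\item[(iii)] \emph{Test samples of any size.} Given $n'\ge1$, put $l=\lceil(1-\alpha)n'\rceil$, and use independent levels $p_i\sim\mathrm{Beta}(l,n'+1-l)$ in place of $p$. Then with probability at least $1-\delta$, the set $C_{\htau}$ covers at least a $1-\alpha$ fraction of $n'$ i.i.d.\ draws from $P^{m+1}$.
\item[(iv)] \emph{Risk control.} Let $\ell(x,y,\tau)$ be right-continuous and nonincreasing in $\tau$, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Use the scores $\inf\{\tau:\ell(X,Y,\tau)\le U\}$, with independent uniform variables $U$. Then with probability at least $1-\delta$, $\int\ell(x,y,\htau)\,dP^{m+1}(x,y)\le\alpha$.
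\end{enumerate}
\end{corollary}
\noindent
Appendix~\ref{app:coverage} contains the proof.

\section{Rates of convergence}\label{sec:rates}

\subsection{Conditions}

Fix $\beta\in(0,1]$ and $\Lambda\ge1$, and put $\rho=1/\Lambda$.

\begin{definition}
A distribution function $F$ is \emph{regular at $t_0$} if it has a continuous derivative $f$ on $I=[t_0-\rho,t_0+\rho]$, and
\[
f(t)\ge\rho\quad\text{and}\quad|f(t)-f(t')|\le\Lambda|t-t'|^\beta
\]
for all $t,t'$ in the set $\{t\in I:|F(t)-p|\le\rho\}$. The class $\mathcal M_\beta(\Lambda)$ consists of the laws $\mu$ with scores in $[0,1]$ such that
\begin{enumerate}
\item[(a)] $\mu$-almost every $F$ is regular at $\topt$, and
\item[(b)] on $[\topt-\rho,\topt+\rho]$, $W_\mu$ has a $\Lambda$-Lipschitz derivative $g$ with $\rho\le g\le\Lambda$.
\end{enumerate}
\end{definition}

Condition (a) constrains the size and smoothness of $f$ only where the graph of $F$ passes near $(\topt,1-\alpha)$. Condition (b) says that environments vary smoothly in difficulty. In this section and Appendix~\ref{app:rates}, we take $s=350\Lambda\epsilon$ and write
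\[
\eta_n=\frac{\log^4n}{n^{(1+\beta)/2}} .
\]
The constants in $\lesssim$, and the meaning of ``large'', depend only on $(\alpha,\delta,\beta,\Lambda)$.

\subsection{Efficiency of the split method}

\begin{proposition}\label{prop:tight}
There is $\Delta_n\lesssim\eta_n$ such that, for large $n$ and every $F$ regular at $T(F)$,
\[
\P(S\le t)\ge\Psi\Big(\frac{t-T(F)-\Delta_n}{s}\Big)-\frac{2}{n^2}\qquad\text{for all }t\in\R .
\]
\end{proposition}

Thus for $\beta=1$, and ignoring logarithms, the error $S-T(F)$ has size $n^{-1/2}$ while its law is known to within a shift of $1/n$. This leads to our main upper bound.

\begin{theorem}\label{thm:upper}
For all large $m$ and $n$ and every $\mu\in\mathcal M_\beta(\Lambda)$, Algorithm~\ref{alg:split} satisfies
\[
|\ex(\htau,\mu)|+\E_\mu(\htau-\topt)^2\lesssim\frac1m+\eta_n
\]
and
\[
0\le\P_\mu\big(F_{m+1}(\htau)\ge1-\alpha\big)-(1-\delta)\lesssim\frac1m+\eta_n .
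\]
\end{theorem}
\noindent
Both results are proved in Appendix~\ref{app:rates}.

\section{The limits of population coverage}\label{sec:limits}

\subsection{The minimax rate}

\begin{theorem}\label{thm:lower}
There are positive constants $\Lambda_0,n_0,c$, depending only on $(\alpha,\delta)$, with the following property. Let $\beta\in(0,1]$, $\Lambda\ge\Lambda_0$, $m\ge1$ and $n\ge n_0$. If $\htau$ satisfies~\eqref{eq:coverage} for every $\mu\in\mathcal M_\beta(\Lambda)$, then
\[
\sup_{\mu\in\mathcal M_\beta(\Lambda)}\ex(\htau,\mu)\ge c\Big(\frac1m+\frac1{(n\log(mn))^{(1+\beta)/2}}\Big).
\]
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:lower}. Theorems~\ref{thm:coverage}--\ref{thm:lower} determine the minimax excess length to within a factor of order $\log^5(mn)$. The lower bound asks for validity only on the smooth class, while the upper bound provides it everywhere. Distribution-free validity therefore costs at most this factor.

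\subsection{The necessity of noise}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $\Upsilon(x)=1-\sqrt{1-\Phi(x)}$, a smooth increasing bijection from $\R$ to $(0,1)$. Define $\mu_*$ as the model in which an environment has scores
\[
R_j=\Upsilon\big(\xi+\zeta_j-\Phi^{-1}(p)\big),\qquad \xi,\zeta_1,\zeta_2,\dots\ \text{independent standard normal}.
\]
This is the one-way Gaussian random effects model, mapped to the unit interval.

\begin{theorem}\label{thm:noise}
There are positive constants $n_0,c$, depending only on $\delta$, such that the following hold for all $m\ge1$ and $n\ge n_0$, with $\sigma=(n\log(mn))^{-1/2}$.
\begin{enumerate}
\item[(i)] If $\htau$ satisfies~\eqref{eq:coverage} for every $\mu$, then $\ex(\htau,\mu_*)\ge c(1/m+\sigma^2)$.
\item[(ii)] If in addition $\mathrm{Var}_{\mu_*}(\htau)\le c\sigma^2$, then $\ex(\htau,\mu_*)\ge c\sigma$.
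\item[(iii)] If a threshold satisfies $\P_\mu(W_\mu(\htau)\ge1-\delta)\ge1-\gamma$ for every $\mu$, then
\[
\P_{\mu_*}(\htau\ge\topt+c\sigma)\ge1-\gamma-2n^{-2}.
\]
\end{enumerate}
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:noise}. By part (i), smoothness beyond $\beta=1$ does not improve the exponent. Part (ii) applies to any valid rule with variance $O(1/m)$, once $m\gg n\log(mn)$. In that regime an efficient rule must be noisier than sampling requires, whether it draws the noise externally or from the data. Part (iii) shows that the improvement is not available under a training-conditional guarantee such as that of~\cite{Park}.

\section{Discussion and conclusions}\label{sec:discussion}

Population coverage resembles a tolerance requirement inside each environment, which suggests the root-$n$ cost of a tolerance limit. Our results show that heterogeneity changes the problem. Estimation errors can cancel across environments, and the cancellation can be certified without assumptions once the errors have a known law. As in ordinary conformal prediction, the guarantee averages over calibration. The realized coverage $W_\mu(\htau)$ still fluctuates.

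Several questions remain. The constants in~\eqref{eq:parameters} were chosen to keep the proofs short. With them, $n$ is admissible only from about $10^{11}$ onward, even for $\beta=1$, and below that Algorithm~\ref{alg:score} returns a noisy confidence bound. We have not shown how to realize the gain at moderate sample sizes. We also leave open the exact logarithmic factors and adaptation to an unknown $\beta$. Finally, we assume independence within environments, which the test-sample guarantees of~\cite{Duchi} do not need, and we treat the nested family as given.

\appendix

\section{Coverage proofs}

\subsection{Proof of Theorem~\ref{thm:pivot}}\label{app:pivot}

Write $T=F^{-1}(p)$, and let $\mathcal D=\{\|\widehat F-F\|_\infty\le\epsilon\}$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} gives
\[
\P(\mathcal D^c)\le2e^{-2N\epsilon^2}=2e^{-L}\le n^{-2}.
\]
On $\mathcal D$, the definitions of $a$ and $a'$ give
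\begin{equation}\label{eq:window}
a\le T\le a',\qquad p-3\epsilon\le F(t)\le p+4\epsilon\quad\text{for }a\le t<a' .
\end{equation}
From now on we condition on a pilot in $\mathcal D$. We will find $\Theta$, depending only on $F$ and the pilot, such that
\begin{equation}\label{eq:conditional}
T\le\Theta\le a'+\frac s2,\qquad
\Psi\Big(\frac{t-\Theta}{s}\Big)-\frac1{n^2}\le\P(S\le t\mid\text{pilot})\le\Psi\Big(\frac{t-\Theta}{s}\Big).
\end{equation}
Averaging over the pilot then proves the theorem.

If the algorithm returns in step 2, then~\eqref{eq:conditional} holds with $\Theta=a'$. So assume that it reaches step 3. Then $n$ is admissible, which gives
\begin{equation}\label{eq:sizes}
6L\le r\le\min\{N\epsilon,\sqrt{n/32}\},\qquad \frac{6H^2L}{r}\le b\le1,\qquad \frac1\epsilon\le\sqrt{n/8}.
\end{equation}
Also $\widehat F(a)<p-\epsilon$ and $\widehat F(a')\ge p+3\epsilon$. Hence $w>0$, and
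\[
p-3\epsilon\le F(a)<p,\qquad B:=F(a')-F(a)\ge2\epsilon .
\]
The $V_j$ are i.i.d.\ on $(0,1]$ with distribution function $K(v)=(F(a+wv)-F(a))/B$. Put
\[
u=\frac{p-F(a)}{B},\qquad v^*=\frac{T-a}{w}=K^{-1}(u)\in(0,1],\qquad d=\E\chi(V_1).
\]

The first lemma shows that the coin bounds the quantile from above, whatever $F$ is.

\begin{lemma}\label{lem:coin}
$v^*\le\E\bar Z\le v^*+10b+3\|d\|^2/b$.
\end{lemma}

\begin{proof}
\emph{Step 1: the mean before clipping.}
Let $D=\sup_{v\in[0,1]}|K(v)-v|$ and $c_l=\E e^{2\pi\mathrm ilV_1}$. Since $K(v^*-)\le u\le K(v^*)$, we have $|v^*-u|\le D$. The Erd\H os--Tur\'an inequality~\cite[Ch.~1, Corollary~1.1]{Montgomery} states that
\[
D\le\frac1{r+1}+3\sum_{l=1}^r\frac{|c_l|}{l}.
\]
(It is given there for empirical measures on the circle, and extends to any law by the law of large numbers.) By Cauchy--Schwarz, the sum is at most $(H\sum_l|c_l|^2/l)^{1/2}=\|d\|$. Put $y=\|d\|/\sqrt b$. As $1/(r+1)\le b$ and $3\|d\|\le3b+y^2$, we get $|v^*-u|\le4b+y^2$.

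The variable $M$ is a sum of $2r$ geometric variables with mean $1/B$, and is independent of $\widehat P$. The vectors $\widehat d,\widehat d'$ are independent with mean $d$. Thus $\E Z=u+5b+y^2$, and
\begin{equation}\label{eq:meanZ}
v^*+b\le\E Z\le v^*+9b+2y^2 .
\end{equation}

\emph{Step 2: concentration.}
Let $\mathcal A$ be the event that
\[
|\widehat P-F(a)|\le\epsilon,\qquad M\le2r/\epsilon,\qquad\|\widehat d-d\|\le\sqrt b,\qquad\|\widehat d'-d\|\le\sqrt b .
\]
The first condition fails with probability at most $2e^{-L}$, by Hoeffding's inequality. The second fails only if a $\mathrm{Binomial}(\lfloor2r/\epsilon\rfloor,B)$ variable is below $2r$. That variable has mean at least $4r-1\ge3r$, so the Chernoff bound gives
\begin{equation}\label{eq:wait}
\P(M>2r/\epsilon)\le e^{-r/6}\le e^{-L}.
\end{equation}
For the last two conditions, note that $\|\chi(v)\|=H$. Hence $\E\|\widehat d-d\|\le H/\sqrt r$, and changing one $V_j$ changes $\|\widehat d-d\|$ by at most $2H/r$. By the bounded differences inequality~\cite{McDiarmid}, $\|\widehat d-d\|$ exceeds $H(1+\sqrt{2L})/\sqrt r$ with probability at most $e^{-L}$. This cutoff is at most $H\sqrt{6L/r}\le\sqrt b$. In total, $\P(\mathcal A^c)\le5n^{-3}$.

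On $\mathcal A$, the first term of $Z$ lies in $[-1,4]$, and the last is within $2y+1$ of $y^2$.

\emph{Step 3: clipping.}
Suppose that $y\le3$. On $\mathcal A$ we then have $-3\le Z\le4+5+16$, so $\bar Z=Z$ there. By~\eqref{eq:sizes},
\[
(\E Z^2)^{1/2}\le\frac{\sqrt2}{B}+5+\frac{H^2}{b}\le\frac{\sqrt n}{4}+r+\frac r6\le\sqrt n .
\]
Cauchy--Schwarz gives $|\E\bar Z-\E Z|\le\E[|Z|;\mathcal A^c]\le\sqrt5/n\le b$. The lemma follows from~\eqref{eq:meanZ}.

Suppose instead that $y>3$. On $\mathcal A$ we have $Z\ge-1+5b+y^2-2y-1\ge1+5b$, and so $\bar Z\ge1+5b$. Therefore $\E\bar Z\ge1+5b-250n^{-3}\ge1\ge v^*$. Also $\E\bar Z\le25\le3y^2$.
\end{proof}

Define $\Theta=a+w\,\E\bar Z$. Then $\Theta\le a+25w\le a+s/2$, and Lemma~\ref{lem:coin} gives
\begin{equation}\label{eq:theta}
0\le\Theta-T\le w\big(10b+3\|d\|^2/b\big).
\end{equation}

It remains to find the law of $S$. Extend the $n$ scores to an infinite i.i.d.\ sequence. Let $S^\infty$ be the output when step 3 may use all of them, and let $J$ be its stopping stage. The coins are then i.i.d., with probability of heads $\theta=\frac12+(\Theta-a)/s$. Each stage stops with probability $\E\theta^{\nu_1}=e^{\theta-1}$, independently of the other stages and of the arrival times. Hence $\Gamma_J$ is exponential with rate $e^{\theta-1}$. The variable $G=-\log(e^{\theta-1}\Gamma_J)$ is therefore standard Gumbel, and
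\[
S^\infty=a+s/2+s(\theta-1)+sG=\Theta+sG .
\]
Running out of scores can only stop the algorithm earlier, so $S\ge S^\infty$. This proves the upper bound on $\P(S\le t\mid\text{pilot})$ in~\eqref{eq:conditional}.

For the lower bound, note that the number of tosses is at most the sum $\Sigma$ of the $\nu_j$ that precede the first zero. Summing a geometric series gives $\E z^\Sigma=(e+1-e^z)^{-1}$ when $1\le e^z<e+1$, and this is less than $5$ at $z=5/4$. So
\[
\P(\Sigma>5L)\le5(4/5)^{5L+1}\le4e^{-L}.
\]
By~\eqref{eq:sizes} and~\eqref{eq:wait}, the first $5L$ coins each read at most $3N$ scores, except with probability $5Le^{-L}$. Outside these events the algorithm reads at most $N+15LN\le n$ scores. Thus $\P(S\ne S^\infty)\le9Ln^{-3}\le n^{-2}$, which completes the proof of~\eqref{eq:conditional}. \qed

\subsection{Proofs of Theorem~\ref{thm:coverage} and Corollary~\ref{cor:extensions}}\label{app:coverage}

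\begin{lemma}\label{lem:transfer}
Let $T_1,\dots,T_{m+1}$ be exchangeable real variables, measurable with respect to a $\sigma$-field $\mathcal G$. Suppose that, given $\mathcal G$, the variables $S_1,\dots,S_m$ are independent and
\[
\P(S_i\le t\mid\mathcal G)\le\Psi((t-T_i)/s)+n^{-2}\quad\text{for all }t.
\]
Then steps 2 and 3 of Algorithm~\ref{alg:split} give $\P(T_{m+1}\le\htau)\ge1-\delta$.
\end{lemma}

\begin{proof}
We may assume $k\le m$. The function $\Psi_0=\min\{1,\Psi+n^{-2}\}$ is a distribution function on $[-\infty,\infty)$. Let $U_1,\dots,U_{m+1}$ be i.i.d.\ uniform and independent of $\mathcal G$ and $G$. The variables $S_i'=T_i+s\Psi_0^{-1}(U_i)$ are exchangeable. Without changing the joint law of the $S_i$ and $T_i$, we may generate $S_i$ by applying its conditional quantile function to $U_i$. Then $S_i\ge S_i'$ for $i\le m$. Let $S'_{(k)}$ be the $k$th smallest of $S_1',\dots,S_m'$. We obtain
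\begin{align*}
\P(T_{m+1}\le\htau)&=\E\,\Psi\Big(\frac{S_{(k)}-T_{m+1}}{s}\Big)
\ge\P\big(S'_{m+1}\le S_{(k)}\big)-n^{-2}\\
&\ge\P\big(S'_{m+1}\le S'_{(k)}\big)-n^{-2}\ge\frac{k}{m+1}-n^{-2}\ge1-\delta. \qedhere
\end{align*}
\end{proof}

For Theorem~\ref{thm:coverage}, take $T_i=T(F_i)$ and let the environments generate $\mathcal G$. Theorem~\ref{thm:pivot} supplies the hypothesis of the lemma. Part (i) of the corollary follows in the same way, after adding the side samples to $\mathcal G$.

For (ii), keep this larger $\mathcal G$. Given distinct $i,j\le m+1$, fit a family to all side samples except $\mathcal L_i$ and $\mathcal L_j$, and let $T_{ij}$ be the $p$-quantile of its score under $P^i$. This leave-two-out construction comes from~\cite{Barber,Duchi}. The variables $T_i=\min_{j\ne i}T_{ij}$ are exchangeable. The scores used for $S_i$ have quantile $T_{i,m+1}\ge T_i$, so the lemma applies. If $T_{m+1}\le\htau$, then one of the sets in the union already covers a $1-\alpha$ fraction of $P^{m+1}$.

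For (iii), write the test scores as $F_{m+1}^{-1}(U_j)$ with i.i.d.\ uniform $U_j$. Let $p_{m+1}$ be the $l$th smallest $U_j$, which has the same law as the other $p_i$. Add the $p_i$ to $\mathcal G$ and take $T_i=F_i^{-1}(p_i)$. Then $T_{m+1}\le\htau$ says that at least $l$ test points are covered.

For (iv), the score is at most $\tau$ exactly when $\ell(X,Y,\tau)\le U$. Hence $F_i(\tau)=1-\int\ell(x,y,\tau)\,dP^i$, and Theorem~\ref{thm:coverage} applies. \qed

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

We keep the notation of Appendix~\ref{app:pivot}. For large $n$, the sample size is admissible, $0<p-2\epsilon<p+3\epsilon<1$, and $s^2\lesssim\eta_n\le1$.

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{lemma}\label{lem:tight}
There is $\Delta_n\lesssim\eta_n$ such that the following holds for large $n$. Let $F$ be regular at $t_0$. Almost surely on $\mathcal D$, if $[a,a']$ meets $[t_0-\rho/2,t_0+\rho/2]$, then $\Theta\le T+\Delta_n$.
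\end{lemma}

\begin{proof}
Take $n$ so large that $7\Lambda\epsilon<\rho/2$, and let $I=[t_0-\rho,t_0+\rho]$. By~\eqref{eq:window}, on the interval $[a,a')\cap I$ we have $f\ge\rho$, while $F$ increases by at most $7\epsilon$. This interval therefore has length at most $7\Lambda\epsilon$. It follows that $[a,a']$ lies in the interior of $I$, and that $w\le7\Lambda\epsilon=s/50$.

Almost surely the pilot has no ties in the interior of $I$. Thus $\widehat F(a)<p-2\epsilon+1/N\le p-\epsilon$, and the algorithm reaches step 3.

The law $K$ has density $f(a+wv)/(B/w)$, and $B/w\ge\rho$ is the average of $f$ over the window. This density is therefore within $\Lambda^2w^\beta$ of $1$. Bessel's inequality gives $\|d\|^2\le H\sum_{l}|c_l|^2\le H\Lambda^4w^{2\beta}$. Now $w\lesssim n^{-1/2}\log n$, $H\asymp\log n$ and $b\asymp n^{-\beta/2}\log^3n$. So $\|d\|^2/b\lesssim b$, and~\eqref{eq:theta} gives $\Theta-T\lesssim wb\lesssim\eta_n$.
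\end{proof}

On $\mathcal D$ the interval $[a,a']$ contains $T$. The proposition follows from~\eqref{eq:conditional} and the lemma with $t_0=T$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $W=W_\mu$ and $Q=S_{(k)}$. Let $W_S$ be the distribution function of $S_1$, and put $\overline W(t)=\E W(t-sG)$. For large $m$ and $n$ we have $k\le m$.

\paragraph{Step 1: the law of the scores.}
We claim that for $|t-\topt|\le\rho/4$, almost surely on $\mathcal D$,
\[
T\le t-\Delta_n\quad\text{implies}\quad\Theta\le t .
\]
If $[a,a']$ meets $[\topt-\rho/2,\topt+\rho/2]$, this is Lemma~\ref{lem:tight}. If it lies to the right of that interval, then $T>t$. If it lies to the left, then $\Theta\le a'+s/2\le t$ for large $n$.

Now let $|t-\topt|\le\rho/8$. Apply the claim at $t-sG$ on the event $s|G|\le\rho/8$. With~\eqref{eq:conditional} and condition (b), this gives
\[
\overline W(t)-\Lambda\Delta_n-\P(s|G|>\rho/8)-2n^{-2}\le W_S(t)\le\overline W(t)+n^{-2}.
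\]
We have $\P(s|G|>\rho/8)\lesssim s^2$ and $|\overline W(t)-W(t)|\lesssim s$. Hence, for such $t$,
\begin{equation}\label{eq:close}
|W_S(t)-\overline W(t)|\lesssim\eta_n,\qquad|W_S(t)-W(t)|\lesssim s+\eta_n .
\end{equation}

We need two more facts about $S_1$. First, $W_S$ is continuous, because the Gumbel variable and the arrival times in Algorithm~\ref{alg:score} have densities and are independent of the pilot. Second, $\E S_1^4\lesssim1$. Indeed $a,a'\in[0,1]$, and the arrival time used lies between $\Gamma_1$ and the arrival time of the first stage with $\nu_j=0$. Both of these are exponential variables with fixed rates.

\paragraph{Step 2: mean squared error.}
We have $|k/m-(1-\delta)|\le n^{-2}+3/m$. By~\eqref{eq:close} and $g\ge\rho$, there is $x_0\lesssim s+\eta_n+1/m$ such that, for $x_0\le x\le\rho/8$,
\[
W_S(\topt+x)\ge\frac km+\frac{\rho x}2,\qquad W_S(\topt-x)\le\frac km-\frac{\rho x}2 .
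\]
For these $x$, Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\P(|Q-\topt|>x)\le2e^{-m\rho^2x^2/2}.
\end{equation}
Integrating shows that the event $|Q-\topt|\le\rho/8$ contributes $O(x_0^2+1/m)$ to $\E(Q-\topt)^2$. For its complement, use Cauchy--Schwarz, the bound $\E(Q-\topt)^4\le m\,\E(S_1-\topt)^4\lesssim m$, and~\eqref{eq:tail} at $x=\rho/8$. The contribution is $O(1/m)$. Since $\htau=Q-sG$, we conclude that $\E(\htau-\topt)^2\lesssim1/m+\eta_n$.

\paragraph{Step 3: coverage.}
The probability in~\eqref{eq:coverage} equals $\E W(\htau)=\E\overline W(Q)$, and it is at least $1-\delta$ by Theorem~\ref{thm:coverage}. Continuity of $W_S$ gives $\E W_S(Q)=k/(m+1)$. By~\eqref{eq:close} and~\eqref{eq:tail},
\[
\E\overline W(Q)\le\frac{k}{m+1}+O(\eta_n)+\P(|Q-\topt|>\rho/8)\le1-\delta+O(1/m+\eta_n).
\]

\paragraph{Step 4: length.}
Condition (b) and $0\le W\le1$ imply that, for every $t\in\R$,
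\[
|W(t)-(1-\delta)-g(\topt)(t-\topt)|\lesssim(t-\topt)^2 .
\]
Taking expectations at $t=\htau$ and using Steps 2 and 3 gives $|\E\htau-\topt|\lesssim1/m+\eta_n$. Finally, $\topt\ge\rho$, because the scores are nonnegative and $W$ is strictly increasing on $[\topt-\rho,\topt]$. Thus $0\le\max\{\htau,0\}-\htau\le(\htau-\topt)^2/\rho$, and the bound on $|\ex(\htau,\mu)|$ follows. \qed

\section{Proofs for Section~\ref{sec:limits}}

\subsection{Preliminaries}

Under $\mu_*$ we have $T(F)=\Upsilon(\xi)$, and the oracle threshold is $t_*=1-\sqrt\delta$. For $t\in[0,1]$,
\begin{equation}\label{eq:parabola}
\Phi(\Upsilon^{-1}(t))=1-(1-t)^2=1-\delta+2\sqrt\delta\,(t-t_*)-(t-t_*)^2 .
\end{equation}
Let $\bar\tau$ be $\htau$ clipped to $[0,1]$, and let $\bar x=\Upsilon^{-1}(\bar\tau)\in[-\infty,\infty]$. Then $\bar\tau\le\max\{\htau,0\}$, and clipping does not increase variance. Every model below has $T(F)\in(0,1)$, so clipping does not change coverage.

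\begin{lemma}\label{lem:compare}
Suppose that $\htau$ satisfies~\eqref{eq:coverage} under $\mu'$, and that the laws of the calibration data under $\mu$ and $\mu'$ are within total variation distance $\kappa$. Let $h=\Phi-W_{\mu'}\circ\Upsilon$, with $h(\pm\infty)=0$. Then
\begin{equation}\label{eq:compare}
2\sqrt\delta\;\E_\mu[\bar\tau-t_*]\ge\E_\mu\big[(\bar\tau-t_*)^2+h(\bar x)\big]-\kappa .
\end{equation}
If moreover $h(x)\ge A\varphi(|x|+1)/2-e_0$ for all $x$, where $0\le A\le1$, then the right side is at least $c_*A-e_0-\kappa$. Here $c_*>0$ depends only on $\delta$.
\end{lemma}

\begin{proof}
We have $1-\delta\le\E_{\mu'}W_{\mu'}(\bar\tau)\le\E_\mu[\Phi(\bar x)-h(\bar x)]+\kappa$. Substituting~\eqref{eq:parabola} gives~\eqref{eq:compare}. For the second claim, let $c_*$ be the minimum over $[0,1]$ of the continuous positive function $(t-t_*)^2+\varphi(|\Upsilon^{-1}(t)|+1)/2$.
\end{proof}

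Set $\omega^2=4(n+1)\log(mn)$. Under $\mu_*$, the conditional law of $\xi$ given $O=(\xi+\zeta_j)_{j\le n}$ is normal with variance $1/(n+1)$. Therefore
\begin{equation}\label{eq:invisible}
\big|\E[e^{\mathrm i\omega\xi}\mid O]\big|=e^{-\omega^2/(2(n+1))}=(mn)^{-2}.
\end{equation}
All asymptotic notation below refers to $n\to\infty$ and is uniform in $m$ and $\beta$. In particular, $1/(mn^2)=o(\omega^{-2})$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The term $1/m$.}
Inequality~\eqref{eq:compare} with $\mu=\mu'=\mu_*$ gives
\begin{equation}\label{eq:mse}
\ex(\htau,\mu_*)\ge\E_{\mu_*}[\bar\tau-t_*]\ge\tfrac12\E_{\mu_*}(\bar\tau-t_*)^2 .
\end{equation}
Let $\mu_+$ be $\mu_*$ with the mean of $\xi$ moved to $m^{-1/2}$. For this model, $h(x)=\Phi(x)-\Phi(x-m^{-1/2})\ge m^{-1/2}\varphi(|x|+1)$. Lemma~\ref{lem:compare} with $\mu=\mu'=\mu_+$ gives $\E_{\mu_+}[\bar\tau-t_*]\ge c_*/(2\sqrt m)$. The likelihood ratio of $(\xi_1,\dots,\xi_m)$ under $\mu_+$ relative to $\mu_*$ has second moment $e$. By Cauchy--Schwarz and~\eqref{eq:mse},
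\begin{equation}\label{eq:mterm}
\ex(\htau,\mu_*)\ge\frac{c_*^2}{8em}.
\end{equation}

\paragraph{The term in $n$.}
We put a small ripple into each score distribution. The data may reveal its phase, but they cannot reveal whether the quantile sits on a crest or in a trough. Let
\[
A=\tfrac12\omega^{-1-\beta},\qquad\Pi_\lambda(x)=x+A\cos(\omega x-\lambda),\qquad\lambda\in[0,2\pi).
\]
Then $\Pi_\lambda'\in[\frac12,\frac32]$. An environment with parameters $(\xi,\lambda)$ has scores $\Upsilon(\Pi_\lambda(\xi+\zeta_j-\Phi^{-1}(p)))$. Its quantile is
\[
T=\Upsilon(\xi+A\cos\psi),\qquad\psi=\omega\xi-\lambda\bmod2\pi .
\]
Under $\mu_0$, let $\xi$ be standard normal and let $\lambda$ be uniform and independent of $\xi$. Then $\psi$ is also uniform and independent of $\xi$. Let $\mu_1$ have density $1+\cos\psi$ relative to $\mu_0$. Under $\mu_j$, for $j=0,1$, the variable $\xi$ is standard normal, $\psi$ is independent of it, and $\E\cos\psi=j/2$. Taylor's theorem gives
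\begin{equation}\label{eq:ripple}
W_{\mu_j}(\Upsilon(x))=\E_{\mu_j}\Phi(x-A\cos\psi),\qquad
\Big|W_{\mu_j}(\Upsilon(x))-\Phi(x)+\frac{jA}2\varphi(x)\Big|\le A^2 .
\end{equation}

The scores of an environment are a function of $(\lambda,O)$. The likelihood ratio of this pair is $1+\E_{\mu_0}[\cos(\omega\xi-\lambda)\mid\lambda,O]$, which is within $(mn)^{-2}$ of $1$ by~\eqref{eq:invisible}. Over $m$ environments, the total variation distance is thus at most $1/(mn^2)=o(A)$.

Lemma~\ref{lem:compare} with $\mu=\mu_0$ and $\mu'=\mu_1$ now gives $\E_{\mu_0}[\bar\tau-t_*]\ge c_*A/2-o(A)$. By~\eqref{eq:parabola} and~\eqref{eq:ripple}, the oracle threshold of $\mu_0$ is $t_*+O(A^2)$. Hence $\ex(\htau,\mu_0)\ge c_*A/4$ for large $n$.

\paragraph{Membership in the class.}
We have used the models $\mu_*,\mu_+,\mu_0,\mu_1$. The first two have the form above with $A=0$. In all four, $W_\mu\circ\Upsilon$ is an average of translates of $\Phi$ by at most $1$. So $\topt$ stays in a compact subinterval of $(0,1)$ depending only on $\delta$, and condition (b) holds for all $\Lambda$ above a constant.

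For condition (a), note that
\[
F(t)=\Phi\big(\Pi_\lambda^{-1}(\Upsilon^{-1}(t))-\xi+\Phi^{-1}(p)\big).
\]
Where $|F(t)-p|\le\min\{p,1-p\}/2$, the argument of $\Phi$ is bounded by a constant. On compact subintervals of $(0,1)$, the map $\Upsilon^{-1}$ is smooth with positive derivative. Finally, $\Pi_\lambda'\in[\frac12,\frac32]$ and
\[
|\Pi'_\lambda(x)-\Pi'_\lambda(x')|\le A\omega\min\{2,\omega|x-x'|\}\le|x-x'|^\beta .
\]
The chain rule gives (a) for all $\Lambda\ge\Lambda_0(\alpha,\delta)$. The theorem follows from~\eqref{eq:mterm} and the bound on $\ex(\htau,\mu_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

Note that $\sigma\asymp1/\omega$. For $x_0\in\R$, let $\mu'$ be $\mu_*$ with the density of $\xi$ replaced by
\[
\varphi(x)\,\big(1+\sin\omega(x-x_0)\big)/z_0,
\]
where $z_0$ is the normalizing constant. By~\eqref{eq:invisible}, $|z_0-1|\le(mn)^{-2}$, and the likelihood ratio of $O$ is within $4(mn)^{-2}$ of $1$. The laws of the calibration data under $\mu_*$ and $\mu'$ are therefore within total variation distance $\kappa=2/(mn^2)$. Two integrations by parts give, uniformly in $x$ and $x_0$,
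\begin{equation}\label{eq:lattice}
h(x)=\Phi(x)-W_{\mu'}(\Upsilon(x))=\frac{\varphi(x)\cos\omega(x-x_0)}{\omega}+O(\omega^{-2}).
\end{equation}

\paragraph{Part (ii).}
We prove the conclusion under the weaker assumption $\mathrm{Var}_{\mu_*}(\bar\tau)\le c_0\omega^{-2}$, for a small constant $c_0$. Put $t_0=\E_{\mu_*}\bar\tau$, so that $t_0\ge t_*$ by~\eqref{eq:mse}. If $t_0>(1+t_*)/2$, the excess length is at least $\sqrt\delta/2$ and we are done.

Otherwise $t_0$ lies in a fixed compact subinterval of $(0,1)$, and we choose $x_0=\Upsilon^{-1}(t_0)$. There are constants $c_1,c_2>0$ such that $|\bar\tau-t_0|\le c_1/\omega$ implies $|\bar x-x_0|\le1/\omega$, and hence $\varphi(\bar x)\cos\omega(\bar x-x_0)\ge c_2$. By Chebyshev's inequality, this event fails with probability at most $c_0/c_1^2$. For small $c_0$, \eqref{eq:lattice} therefore gives $\E_{\mu_*}h(\bar x)\ge c_2/(2\omega)-O(\omega^{-2})$. By~\eqref{eq:compare}, $\ex(\htau,\mu_*)\ge c_2/(8\omega)$ for large $n$.

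\paragraph{Part (i).}
If $\mathrm{Var}_{\mu_*}(\bar\tau)>c_0\omega^{-2}$, then~\eqref{eq:mse} gives $\ex(\htau,\mu_*)\ge c_0/(2\omega^2)$. If not, the preceding argument gives a bound of larger order. Combining this with~\eqref{eq:mterm} proves (i).

\paragraph{Part (iii).}
Take $x_0=\Upsilon^{-1}(t_*)$. By~\eqref{eq:lattice}, $W_{\mu'}(t_*)\le1-\delta-\varphi(x_0)/(2\omega)$ for large $n$. The density of $W_{\mu'}$ is at most $2/z_0$ times that of $W_{\mu_*}$, so it is at most $6$. Hence $W_{\mu'}(\htau)\ge1-\delta$ implies $\htau\ge t_*+\varphi(x_0)/(12\omega)$. The latter event has probability at least $1-\gamma$ under $\mu'$, and so at least $1-\gamma-\kappa$ under $\mu_*$. \qed

\begin{thebibliography}{99}

\bibitem{Barber} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Predictive inference with the jackknife+. \emph{Annals of Statistics} 49, 486--507, 2021.

\bibitem{Basu} P.~Basu, B.~Brill and D.~Yekutieli. Exact confidence intervals for the mixing distribution from binomial mixture distribution samples. arXiv:2311.14424, 2023.

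\bibitem{Beskos} A.~Beskos, O.~Papaspiliopoulos and G.~O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli} 12, 1077--1098, 2006.

\bibitem{Carroll} R.~J. Carroll and P.~Hall. Optimal rates of convergence for deconvolving a density. \emph{Journal of the American Statistical Association} 83, 1184--1186, 1988.

\bibitem{Duchi} J.~C. Duchi, S.~Gupta, K.~Jiang and P.~Sur. Predictive inference in multi-environment scenarios. arXiv:2403.16336, 2024.

\bibitem{Dughmi} S.~Dughmi, J.~Hartline, R.~Kleinberg and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{Journal of the ACM} 68(2), 2021.

\bibitem{Dunn} R.~Dunn, L.~Wasserman and A.~Ramdas. Distribution-free prediction sets for two-layer hierarchical models. \emph{Journal of the American Statistical Association} 118, 2491--2502, 2023.

\bibitem{Huber} M.~Huber. A Bernoulli mean estimate with known relative error distribution. \emph{Random Structures \& Algorithms} 50, 173--182, 2017.

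\bibitem{Jochmans} K.~Jochmans and M.~Weidner. Inference on a distribution from noisy draws. \emph{Econometric Theory} 40, 60--97, 2024.

\bibitem{Kaul} S.~Kaul and G.~J. Gordon. Meta-analysis with untrusted data. arXiv:2407.09387, 2024.

\bibitem{Keane} M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation} 4, 213--219, 1994.

\bibitem{Lee} Y.~Lee, R.~F. Barber and R.~Willett. Distribution-free inference with hierarchical data. arXiv:2306.06342, 2023.

\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283, 1990.

\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press, 1989.

\bibitem{Montgomery} H.~L. Montgomery. \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society, 1994.

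\bibitem{Park} S.~Park, E.~Dobriban, I.~Lee and O.~Bastani. PAC prediction sets for meta-learning. In \emph{Advances in Neural Information Processing Systems} 35, 2022.

\bibitem{Stein} C.~Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Annals of Mathematical Statistics} 16, 243--258, 1945.

\bibitem{Vovk} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{Wilks} S.~S. Wilks. Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics} 12, 91--96, 1941.

\bibitem{Zheng} M.~Zheng, W.~Zhou and S.~Zhu. Conformal inference for latent variables. arXiv:2608.03607, 2026.

\end{thebibliography}

\end{document}
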